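# How accurately should trust-region subproblems be solved? Optimal methods on high-dimensional Gaussian landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accurate trust-region steps are meant to save evaluations of the objective. We determine how much can be saved when the objective is a Gaussian random function with a squared-exponential or inner-product covariance, and the dimension tends to infinity with the budget fixed. Given $T$ evaluations and $k$ Hessian-vector products per evaluation, we find exactly the best value that any method with bounded output can approach. We do the same when whole Hessians are available. The first value is approached by a Lanczos method, and the second by solving $T$ trust-region subproblems exactly. Both methods take mutually orthogonal steps of prescribed lengths.

For the squared-exponential covariance, and for non-quadratic spherical spin glasses without a linear term, the best value lies above a fixed threshold by a gap of order $1/T^2+1/(T(k+1))$. In the squared-exponential case the gap is asymptotic to $99/(4T^2)$, both with whole Hessians and when $k\gg T\log T$. In the same case, requiring the exact orthogonal steps to pass the usual ratio test makes the gap at least of order $1/T$, which gradients alone achieve.

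## 1 Introduction

A trust-region method for a large problem has two loops. The outer loop evaluates the objective and its derivatives. The inner loop uses Hessian-vector products to reduce a quadratic model within a ball. The methods of Steihaug (1983) and Toint (1981) leave the inner loop as soon as they meet the boundary or negative curvature. The generalized Lanczos method of Gould, Lucidi, Roma and Toint (1997) may continue for as long as the user wishes.

Gould et al. also asked whether continuing pays. In their experiments, much better model values often failed to save outer iterations, and this led them to doubt the usefulness of still more accurate eigenvalue-based solvers. Convergence on a single subproblem is now well understood (Carmon and Duchi, 2018), and worst-case trade-offs between gradient and Hessian queries are known (Wu et al., 2026). Neither tells us what inner accuracy is worth over a whole run on a typical nonconvex function.

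We answer this question for two standard families of random functions: the Gaussian process with squared-exponential covariance, and the spherical spin glasses. We measure progress by the objective value, and let the dimension $n$ tend to infinity before any other limit is taken. There are three results.

First, we find the exact limit on what can be achieved with $T$ evaluations and $k$ products per evaluation (Theorem 3.1). The case $k=\infty$ stands for whole Hessians. Apart from a bound on the norm of its output, the method is arbitrary. It may remember everything, make a bounded number of queries in parallel, and use unlimited computation. None of this improves on a sequence of trust-region subproblems with orthogonal steps, treated by the Lanczos method when $k$ is finite.

Second, we obtain the rate of exchange between the two loops (Theorem 6.1). Consider the squared-exponential covariance, or a non-quadratic spin glass with no linear term. There is a threshold that no fixed budget can pass, and the number of evaluations needed to come within $\delta$ of it is of order
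$$\frac1{\sqrt\delta}+\frac1{(k+1)\delta}.$$
Thus products replace evaluations until $k$ is about $T$. For the squared-exponential covariance, whole Hessians do not improve even the leading constant once $k\gg T\log T$ (Theorem 6.2).

Third, for the same covariance, the exact method with orthogonal steps loses its advantage in order over gradient methods if its steps must pass the usual acceptance test (Theorem 6.3). This suggests one reason for the experience of Gould et al. It is not a theorem about their algorithm, for which we obtain only the general lower bounds.

The closest earlier work concerns spin glasses. Subag (2021) introduced orthogonal steps along directions of least curvature, and reached the threshold as their number grows. For $k=0$, our method is essentially a spherical form of the incremental message passing of Montanari (2019) and El Alaoui, Montanari and Sellke (2021). Huang and Sellke (2025) proved that methods depending in a Lipschitz manner on the random coefficients cannot pass the threshold. Our concern is the optimum for each finite budget, with no stability assumption.

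Benning and Döring (2024) showed that gradient-span methods make asymptotically deterministic progress on isotropic Gaussian functions. Optimal methods for a fixed number of iterations are known for random convex quadratics (Pedregosa and Scieur, 2020) and for some estimation problems (Celentano, Montanari and Wu, 2020). The successive Gaussian conditioning that we use is familiar from Bolthausen (2014).

Section 2 describes the functions and the admissible methods. Section 3 gives the two algorithms and the main theorem, which is proved in Sections 4 and 5. Its consequences are derived in Section 6, and we close with some open questions.

## 2 Gaussian landscapes and methods for minimizing them

Let $\xi(t)=\sum_{p\ge0}\gamma_p^2t^p$ be an entire function. Let the $Z_p$ be independent tensors of order $p$ on $\mathbf R^n$ with independent standard normal entries. We define
$$F(x)=\frac1{\sqrt n}\sum_{p\ge0}\gamma_p\langle Z_p,x^{\otimes p}\rangle,\qquad\text{so that}\qquad \mathbf E\,F(x)F(y)=\frac{\xi(\langle x,y\rangle)}n. \tag{2.1}$$

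The norm of $Z_p$ as a multilinear form is at most twice its largest absolute value on a $1/(2p)$-net of the unit sphere. Such a net needs at most $(1+4p)^n$ points, so the expected norm is $O(p\sqrt n)$. Hence $F$ is smooth. Moreover, if $F_D$ consists of the terms with $p\le D$, then for every $R$,
$$\sup_n\mathbf E\sup_{\|x\|\le R}\|\nabla^2F(x)\|<\infty,\qquad \lim_{D\to\infty}\sup_n\mathbf E\sup_{\|x\|\le R}|F(x)-F_D(x)|=0. \tag{2.2}$$

The main theorem holds for every $\xi$. We derive rates for two problems.

**Problem S.** Minimize $F$ over the unit ball, where $\xi'(0)=0$ and $\xi'''\not\equiv0$. This is the spherical spin glass.

**Problem E.** Minimize $f(x)=e^{-\|x\|^2/2}F(x)$, where $\xi(t)=e^t$. The covariance of $f$ is the squared exponential $n^{-1}e^{-\|x-y\|^2/2}$.

For finite $k$, a *$(T,k)$-method* works in $N=T(k+1)$ stages, numbered from $0$. Stage $j$ is an *evaluation* stage if $k+1$ divides $j$. The method then chooses points and receives $F$ and $\nabla F$ at each of them. Every other stage is a *product* stage, at which it receives products $\nabla^2F(u)v$ for vectors $v$ and previously evaluated points $u$ of its choice. We write $a(j)$ for the last evaluation stage not later than $j$.

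A *$(T,\infty)$-method* has $N=T$ stages. At each, it receives $F$, $\nabla F$ and the whole of $\nabla^2F$ at the chosen points.

In both cases, the number of queries in a stage is bounded independently of $n$. The method finally returns a point $x$ with $\|x\|\le R$, where $R$ is arbitrary but independent of $n$. Each choice may be any measurable function of the answers from earlier stages and of independent random numbers. In Problem E, the answers for $f$ and for $F$ determine each other, so the same definition applies.

We denote the quadratic model of the change in $F$ by
$$m(x;s)=\langle\nabla F(x),s\rangle+\tfrac12\langle s,\nabla^2F(x)s\rangle.$$
In Sections 3 to 5, $o(1)$ is a quantity that tends to zero in probability as $n\to\infty$.

## 3 Two optimal methods

A *mesh* is a sequence $0\le q_0\le\dots\le q_N$, and we put $h_j=q_{j+1}-q_j$. Each algorithm is given a strictly increasing mesh, independent of $n$, which fixes its step lengths.

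**Algorithm 3.1: Exact orthogonal trust-region steps**

Fix $x_0$ with $\|x_0\|^2=q_0$, and let $K_0=\mathrm{span}\{x_0\}$. For $j=0,\dots,T-1$:

1. Find a global minimizer $s_j$ of $m(x_j;s)$ subject to $s\perp K_j$ and $\|s\|^2=h_j$.
2. Set $x_{j+1}=x_j+s_j$ and $K_{j+1}=K_j+\mathrm{span}\{s_j\}$.

Return $x_T$.

**Algorithm 3.2: Orthogonal Lanczos steps**

Choose $x_0$ and $K_0$ as above. For $j=0,\dots,N-1$:

1. If $j=a(j)$, compute $\nabla F(x_j)$. Otherwise, compute $\nabla^2F(x_{a(j)})v_{j-1}$. Let $r_j$ be the component of the result orthogonal to $K_j$.
2. Set $v_j=-r_j/\|r_j\|$. If $r_j=0$, take any unit vector orthogonal to $K_j$.
3. Set $x_{j+1}=x_j+\sqrt{h_j}\,v_j$ and $K_{j+1}=K_j+\mathrm{span}\{v_j\}$.

Return $x_N$.

Between evaluations, Algorithm 3.2 is the Lanczos method for the Hessian restricted to $K_{a(j)}^\perp$, started from the projected gradient.

In Problem E, both algorithms may be applied directly to $f$. On the subspace orthogonal to $x$, the gradient and Hessian of $f$ are $e^{-\|x\|^2/2}$ times $\nabla F(x)$ and $\nabla^2F(x)-F(x)I$. Neither the factor nor the shift changes the steps.

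For any mesh, let $B_{-1}=0$ and
$$B_j=\begin{cases}\xi'(q_{a(j)})+\xi''(q_{a(j)})\,(q_j-q_{a(j)})&\text{if }k<\infty,\\ \xi'(q_j)+\xi''(q_j)\,h_j&\text{if }k=\infty.\end{cases} \tag{3.1}$$
These numbers are nondecreasing, because $\xi'$ is nonnegative, nondecreasing and convex on $[0,\infty)$. Define
$$S(q)=\sum_{j=0}^{N-1}\sqrt{h_j\,(B_j-B_{j-1})},\qquad V_{T,k}(Q)=\max\{S(q):q_N=Q\}. \tag{3.2}$$

**Theorem 3.1** Fix $\xi$, $T\ge1$ and $0\le k\le\infty$, and let $n\to\infty$.

1. For every sequence of $(T,k)$-methods and every $\epsilon>0$, the output $x$ satisfies
$$\mathbf P\left[F(x)<-V_{T,k}(\|x\|^2)-\epsilon\right]\to0.$$
2. For every strictly increasing mesh, Algorithm 3.1 (if $k=\infty$) or Algorithm 3.2 (if $k<\infty$) returns a point with $\|x\|^2=q_N$ and $F(x)=-S(q)+o(1)$.

Since $S$ is continuous, the algorithms come arbitrarily close to the bound in part 1.

The tridiagonal subproblem of Gould et al. is visible in (3.2). Let $c_0,\dots,c_k$ be the coefficients $\sqrt{h_j}$ used from one evaluation stage $a$ up to the next. Their terms in $S$ sum to
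$$\sqrt{B_a-B_{a-1}}\;c_0+\sqrt{\xi''(q_a)}\,\sum_{i=1}^kc_{i-1}c_i. \tag{3.3}$$
The other terms depend on $c$ only through $\|c\|$ and $c_k$. An optimal mesh therefore solves a tridiagonal trust-region subproblem in which the length of the step and its last Lanczos coordinate are prescribed.

## 4 What each stage reveals

In this section $\xi$ is a polynomial. By (2.1), in any orthonormal coordinates the coefficients of $F$ are independent centred Gaussians, and that of the monomial $x^\alpha$ has variance $\xi^{(|\alpha|)}(0)/(\alpha!\,n)$. Consequently, if $u_1,u_2,u_3$ belong to three fixed orthogonal subspaces, the part of $F(u_1+u_2+u_3)$ of degree $i$ in $u_2$ and degree $l$ in $u_3$ has variance
$$\frac{\xi^{(i+l)}(\|u_1\|^2)\,\|u_2\|^{2i}\,\|u_3\|^{2l}}{i!\,l!\,n}. \tag{4.1}$$

A *flag* is a sequence of random subspaces $K_0\subseteq\dots\subseteq K_N$ whose dimensions are nonrandom and independent of $n$. Let $P_j$ be the orthogonal projector onto $K_j$, and $P_j^\perp=I-P_j$. For $u\in K_j$ and $v\perp K_j$, define
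$$(\Pi_jF)(u+v)=\begin{cases}F(u)+\langle g_j(u),v\rangle&\text{if }k<\infty,\\ F(u)+m(u;v)&\text{if }k=\infty,\end{cases} \tag{4.2}$$
where
$$g_j(u)=\nabla F(P_{a(j)}u)+\nabla^2F(P_{a(j)}u)\,(u-P_{a(j)}u).$$
We set $\Pi_{-1}=0$ and $g_{-1}=0$.

In coordinates adapted to the flag, $\Pi_j$ keeps some monomials and deletes the rest. If $k=\infty$, it keeps those of degree at most two in the variables of $K_j^\perp$. If $k<\infty$, it keeps those of degree zero in these variables, together with those of degree one whose total degree in the variables of $K_{a(j)}^\perp$ is at most two. In both cases the set of monomials kept grows with $j$.

Let $\mathcal F_j$ be the $\sigma$-field generated by $K_0,\dots,K_j$ and $\Pi_jF$. It determines $F$ and $g_j$ on $K_j$ when $k<\infty$, and $F$, $\nabla F$ and $\nabla^2F$ on $K_j$ when $k=\infty$. We call the flag *predictable* if $K_0$ is nonrandom and each $K_{j+1}$ is $\mathcal F_j$-measurable. We then obtain an orthonormal basis of $K_{j+1}$ by an $\mathcal F_j$-measurable extension of that of $K_j$.

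For a predictable flag, the coefficients of $F-\Pi_jF$ retain their original joint law conditionally on $\mathcal F_j$. Indeed, $F$ is a standard Gaussian vector for a rotation-invariant inner product on polynomials, and the $\Pi_j$ are nested orthogonal projectors for this inner product. Given $\mathcal F_{j-1}$, the projector $\Pi_j$ is fixed. It splits the Gaussian vector $F-\Pi_{j-1}F$ into two independent parts, only one of which enters $\mathcal F_j$. The assertion follows by induction.

**Lemma 4.1** For a predictable flag, the following hold uniformly for bounded $u$.

1. $F(u)=o(1)$ on $K_0$, and $F(u)=(\Pi_jF)(u)+o(1)$ on $K_{j+1}$.
2. If $k<\infty$, $u\in K_j$ and $q_i=\|P_iu\|^2$, then
$$\left\|P_j^\perp\big(g_j(u)-g_{j-1}(P_{j-1}u)\big)\right\|^2=B_j-B_{j-1}+o(1).$$

**Proof.** Given $\mathcal F_j$, the restriction of $F-\Pi_jF$ to $K_{j+1}$ has a bounded number of coefficients, each centred with variance $O(1/n)$. The same is true of $F$ on $K_0$. This proves part 1.

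The vector in part 2 represents the term of $(\Pi_jF-\Pi_{j-1}F)(u+v)$ that is linear in $v\perp K_j$. Given $\mathcal F_{j-1}$, it therefore has the form $\sum_i\phi_i(u)\zeta_i$. Here the $\phi_i$ are a fixed finite set of scaled monomials in the coordinates of $u$, and the $\zeta_i$ are independent $N(0,I/n)$ vectors in $K_j^\perp$.

By (4.1), the monomials kept by $\Pi_j$ contribute the variance $B_j\|v\|^2/n$ to the linear term, and those kept by $\Pi_{j-1}$ contribute $B_{j-1}\|v\|^2/n$. Thus $\sum_i\phi_i(u)^2=B_j-B_{j-1}$. The Gram matrix of the $\zeta_i$ tends to the identity, which proves part 2. □

For whole Hessians we need the value of a random trust-region subproblem. A *GOE matrix* is symmetric, and its entries on and above the diagonal are independent centred Gaussians, of variance $2/n$ on the diagonal and $1/n$ elsewhere. Its empirical spectral distribution tends to the semicircle law on $[-2,2]$, and its extreme eigenvalues tend to $\pm2$, in probability (Anderson, Guionnet and Zeitouni, 2010, Chapter 2). Without the restriction to a subspace, the next formula is known (Fyodorov and Le Doussal, 2014, Dembo and Zeitouni, 2015).

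**Lemma 4.2** Let $\alpha,\sigma,h\ge0$. Let $A$ be the compression of $\sigma$ times a GOE matrix to a subspace of fixed codimension, which may depend on that matrix. Suppose that, given $A$ and the subspace, $z$ is $N(0,\alpha^2I/n)$ in the subspace. Then
$$\min_{\|y\|^2=h}\ \langle z,y\rangle+\tfrac12\langle y,Ay\rangle=-\sqrt{h(\alpha^2+\sigma^2h)}+o(1).$$

**Proof.** By interlacing, $A$ has the limiting semicircle law on $[-2\sigma,2\sigma]$, and its extreme eigenvalues tend to $\pm2\sigma$. Also $\|z\|\to\alpha$. These facts settle the cases where one of $\alpha,\sigma,h$ is zero.

Otherwise, put $\nu=\sqrt{h/(\alpha^2+\sigma^2h)}<1/\sigma$ and $\lambda=1/\nu+\sigma^2\nu>2\sigma$. The integrals of $(t+\lambda)^{-1}$ and $(t+\lambda)^{-2}$ against the semicircle law are $\nu$ and $\nu^2/(1-\sigma^2\nu^2)$. Hence $y=-(A+\lambda I)^{-1}z$ satisfies $\langle z,y\rangle\to-\alpha^2\nu$ and $\|y\|^2\to h$.

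With probability tending to one, $A+\lambda I$ is positive definite, and $y$ is then a global minimizer on the sphere that contains it. Its value tends to
$$-\tfrac12(\alpha^2\nu+\lambda h)=-\sqrt{h(\alpha^2+\sigma^2h)}.$$
Changing the radius by $o(1)$ changes the minimum by $o(1)$. □

When $k=\infty$ and $u\in K_j$, let $z_0(u)=P_0^\perp\nabla F(u)$ and, for $j\ge1$,
$$z_j(u)=P_j^\perp\left(\nabla F(u)-\nabla F(P_{j-1}u)-\nabla^2F(P_{j-1}u)(u-P_{j-1}u)\right). \tag{4.3}$$
This is the part of the projected gradient that the previous model did not predict.

**Lemma 4.3** Let $k=\infty$ and let the flag be predictable. Uniformly for bounded $u\in K_j$ and bounded $h_j\ge0$, with $q_i=\|P_iu\|^2$ for $i\le j$,
$$\min_{y\perp K_j,\ \|y\|^2=h_j}\ \langle z_j(u),y\rangle+\tfrac12\langle y,\nabla^2F(u)y\rangle=-\sqrt{h_j(B_j-B_{j-1})}+o(1).$$

**Proof.** As in Lemma 4.1, $z_j(u)$ represents the linear term of $\Pi_jF-\Pi_{j-1}F$. It equals $\sum_i\phi_i(u)\zeta_i$, where now $\sum_i\phi_i(u)^2=\xi'(q_j)-B_{j-1}$.

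For $l\le j$, the quadratic term of $\Pi_lF-\Pi_{l-1}F$ gives the compression of $\nabla^2F(P_lu)-\nabla^2F(P_{l-1}u)$ to $K_l^\perp$, the second matrix being omitted if $l=0$. Given $\mathcal F_{l-1}$, this is a fixed finite sum of scaled monomials in $P_lu$ multiplied by independent compressed GOE matrices. These matrices are independent of the linear term.

Complete each of them to a GOE matrix on $\mathbf R^n$, using independent auxiliary entries. The conditional law of the completed matrices does not depend on the past, so they are independent over all $l$. Summing over $l$ and using (4.1), we obtain
$$P_j^\perp\nabla^2F(u)P_j^\perp=P_j^\perp\Big(\sum_i\chi_i(u)W_i\Big)P_j^\perp,\qquad\sum_i\chi_i(u)^2=\xi''(q_j),$$
where the $W_i$ are independent GOE matrices and the $\chi_i$ are fixed scaled monomials.

For fixed coordinates of $u$ and fixed $h_j$, Lemma 4.2 applies with $\alpha^2=\xi'(q_j)-B_{j-1}$ and $\sigma^2=\xi''(q_j)$. By (3.1), $\alpha^2+\sigma^2h_j=B_j-B_{j-1}$. With probability tending to one, all the $\|\zeta_i\|$ and $\|W_i\|$ are at most 3. The minimum is then Lipschitz in $(u,\sqrt{h_j})$ on bounded sets, with a constant independent of $n$. A finite net gives uniformity. □

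## 5 Proof of the main theorem

We begin by reducing to polynomial $\xi$. In part 1, we may give the method the whole of $F-F_D$, which is independent of $F_D$. It then becomes a randomized method for $F_D$. By (2.2), and because the derivatives of the truncations of $\xi$ converge uniformly on $[0,R^2]$, the result for every $D$ implies the result for $\xi$. We may also fix the random numbers, since a statement about all sequences of deterministic methods holds uniformly over them.

Part 2 needs no truncation. It uses Lemmas 4.1 and 4.3 only at the iterates, whose coordinates in the basis of the flag are nonrandom. At such a point, each sum over monomials in Section 4 is a single Gaussian variable, vector or matrix, with variance given by (4.1). This remains true when the sum is infinite, and the conditioning argument applies to each degree separately.

### 5.1 Finitely many products

Given a method, let $K_0$ contain the points chosen at stage 0. Let $K_{j+1}$ contain $K_j$, the set $g_j(K_j)$, and the points and vectors chosen at stage $j+1$. For $j+1=N$, use the output $x$ in place of these choices. Since $g_j$ is a polynomial of bounded degree, the dimensions are bounded. We make them nonrandom by adding vectors according to a fixed rule.

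This flag is predictable. At an evaluation stage, the answers are values of $F$ and $g_j$ on $K_j$. At a product stage, $\nabla^2F(u)v$ is the derivative of $g_j$ at $u\in K_{a(j)}$ in the direction $v\in K_j$. Thus $\mathcal F_j$ determines all answers up to stage $j$, and hence the next choices.

Put $u_j=P_jx$, $y_j=u_{j+1}-u_j$ and $q_j=\|u_j\|^2$. This defines a random mesh with $h_j=\|y_j\|^2$ and $q_N=\|x\|^2$. Part 1 of Lemma 4.1 gives
$$F(x)=\sum_{j=0}^{N-1}\langle P_j^\perp g_j(u_j),y_j\rangle+o(1). \tag{5.1}$$
Because $g_{j-1}(u_{j-1})\in K_j$, part 2 gives
$$\|P_j^\perp g_j(u_j)\|^2=B_j-B_{j-1}+o(1). \tag{5.2}$$
By the Cauchy-Schwarz inequality, $F(x)\ge-S(q)-o(1)$. This proves part 1 of the theorem.

For Algorithm 3.2, use its own flag, which is predictable for the same reason. Then $u_j=x_j$. The vector $g_{j-1}(x_{j-1})$ is a linear combination of answers received before stage $j$, so it lies in $K_j$. Hence (5.1) and (5.2) hold again. Moreover, $P_j^\perp g_j(x_j)$ equals $r_j$ at an evaluation stage and $\sqrt{h_{j-1}}\,r_j$ at a product stage. Since $y_j=\sqrt{h_j}\,v_j$, each use of the Cauchy-Schwarz inequality is an equality. This proves part 2.

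### 5.2 Whole Hessians

We would now like $K_j$ to be invariant under the Hessians already seen, so that their products with earlier steps cannot help later ones. A subspace of bounded dimension cannot in general have this property. We therefore build a block Krylov space and cut it at a random depth, where the output is unlikely to have much weight.

Fix an integer $L$. Let $l_1,\dots,l_{T-1}$ be uniform on $\{0,\dots,L-1\}$, independent of each other and of $F$. Let $K_0$ contain the points of stage 0. For $1\le j<T$, construct subspaces $C_j^0\subseteq\dots\subseteq C_j^L$ as follows.

- $C_j^0$ contains $K_{j-1}$, the set $\nabla F(K_{j-1})$, the points of stage $j$ and, if $j\ge2$, the space $C_{j-1}^L$.
- $C_j^{l+1}$ contains $\nabla^2F(u)\,C_j^l$ for every $u\in K_{j-1}$.

Set $K_j=C_j^{l_j}$. Finally, let $K_T$ contain the output $x$ and all the preceding spaces. The matrices $\nabla^2F(u)$ with $u\in K_{j-1}$ span a space of bounded dimension, so all these subspaces have bounded dimensions, which we again make nonrandom. For each of the finitely many values of $(l_1,\dots,l_{T-1})$, the flag is predictable.

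Define $u_j$, $y_j$ and $q_j$ as before. By Lemma 4.1, $F(x)=\sum_jm(u_j;y_j)+o(1)$. For $j\ge1$, (4.3) and the inclusion $\nabla F(u_{j-1})\in K_j$ give
$$\langle\nabla F(u_j),y_j\rangle=\langle z_j(u_j),y_j\rangle+\langle\nabla^2F(u_{j-1})y_{j-1},y_j\rangle.$$
The vector $\nabla^2F(u_{j-1})y_{j-1}$ lies in $C_j^{l_j+1}\subseteq K_{j+1}$. The projection of $y_j$ onto $C_j^{l_j+1}$ equals the projection $e_j$ of $x$ onto the orthogonal complement of $C_j^{l_j}$ in $C_j^{l_j+1}$. Lemma 4.3 therefore gives
$$F(x)\ge-S(q)-\Gamma R\sum_{j=1}^{T-1}\|e_j\|-o(1),\qquad \Gamma=\sup_{\|u\|\le R}\|\nabla^2F(u)\|.$$

Neither $x$ nor the chain $C_j^0,\dots,C_j^L$ depends on $l_j$, and the $L$ successive complements in this chain are mutually orthogonal. Thus $\mathbf E[\|e_j\|^2\mid F]\le R^2/L$. By (2.2) and Markov's inequality, the upper limit of the probability in part 1 is $O(1/(\epsilon\sqrt L))$. Since $L$ is arbitrary, part 1 follows.

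For Algorithm 3.1, use its own flag. The optimality condition for $s_{j-1}$ says that $\nabla F(x_{j-1})+\nabla^2F(x_{j-1})s_{j-1}\in K_j$. Hence $P_j^\perp\nabla F(x_j)=z_j(x_j)$, and $m(x_j;s_j)$ is exactly the minimum in Lemma 4.3. Summing over $j$ and using Lemma 4.1 proves part 2. □

## 6 The value of accurate steps

From now on, the limit $n\to\infty$ has been taken. Define the *gap*
$$G(T,k)=\begin{cases}\int_0^1\sqrt{\xi''(q)}\,dq-V_{T,k}(1)&\text{for Problem S},\\[1mm] 2-\sup_{Q\ge0}e^{-Q/2}V_{T,k}(Q)&\text{for Problem E}.\end{cases}$$
Since $V_{T,k}(Q)$ is nondecreasing in $Q$, Theorem 3.1 identifies $G$ with the distance from the best attainable value to the threshold, which is $-\int_0^1\sqrt{\xi''}$ or $-2$ respectively. The theorem also shows that $G$ is nonincreasing in $k$, up to and including $k=\infty$.

In Problem E, the quantity $e^{-q_N/2}S(q)$ is unchanged by translating the mesh, so we shall take $q_N=0$ and allow negative mesh points. Both problems then ask us to maximize $S$ over meshes in an interval $I$ that end at its right endpoint $Q$. Here $I=[0,1]$ or $I=(-\infty,0]$. With $w=\sqrt{\xi''}$, we have $G=\int_Iw-\sup S$ in both cases.

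### 6.1 How many Lanczos iterations are worth doing?

**Theorem 6.1** For Problems S and E, there are positive constants $c$ and $C$, depending only on $\xi$, such that for all $T\ge1$ and $0\le k\le\infty$,
$$c\left(\frac1{T^2}+\frac1{T(k+1)}\right)\le G(T,k)\le C\left(\frac1{T^2}+\frac1{T(k+1)}\right).$$

**Proof.** By continuity it suffices to consider strictly increasing meshes. Let $\beta$ vanish up to $q_0$ and rise linearly from $B_{j-1}$ to $B_j$ on $[q_j,q_{j+1}]$. Then $S=\int_I\sqrt{\beta'}$.

On $[q_j,q_{j+1}]$, the function $\beta$ lies below the tangent to $\xi'$ at $q_{a(j)}$, where $a(j)=j$ if $k=\infty$. In particular $0\le\beta\le\xi'$. The ratio $\xi'/w$ tends to zero at the left end of $I$. Expanding a square and integrating $(\xi'-\beta)'/w$ by parts, we obtain
$$2\Big(\int_Iw-S\Big)=\int_I\frac{(w-\sqrt{\beta'})^2}{w}+\int_I(\xi'-\beta)\frac{\xi'''}{2w^3}+\frac{\xi'(Q)-\beta(Q)}{w(Q)}. \tag{6.1}$$
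All three terms are nonnegative.

*Lower bound.* On $I_0=[Q-\frac12,Q]$, the functions $\xi'$, $\xi''$ and $\xi'''$ are bounded above and away from zero. The $T$ points $q_{a(j)}$ cut $I_0$ into at most $T+1$ pieces. At distance $d$ from the left end of a piece, the tangent bound gives $\xi'-\beta\ge cd^2$. This also holds before $q_0$, where $\beta=0$. The middle term of (6.1) is thus at least a constant times the sum of the cubes of the lengths of the pieces, and hence at least $c/T^2$.

If $k$ is finite, we also have $\beta\le B_j\le\xi'(q_j)$ on $[q_j,q_{j+1}]$. Cutting $I_0$ at all the mesh points gives $\xi'-\beta\ge cd$ on each piece. The same argument, with squares in place of cubes, gives the bound $c/N$.

*Upper bound.* Since $G(T,\infty)\le G(T,T)$, we may assume that $k$ is finite, and we may also assume $T\ge2$. Put $\mu=k+1$. For $1\le t\le T+1$, let
$$\tau_t=\Big(\frac t{T+1}\Big)^3\ \text{ in Problem S},\qquad \tau_t=6\log\frac t{T+1}\ \text{ in Problem E}.$$
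For $t\le T$, set
$$H_t=\tau_{t+1}-\tau_t,\qquad\theta_t=\frac{H_t\,\xi'''(\tau_t)}{2\,\xi''(\tau_t)},\qquad d_t=H_t\,\frac{1-e^{-\theta_t}}{1-e^{-\mu\theta_t}}.$$
We obtain the mesh by dividing $[\tau_t,\tau_{t+1}]$ into $\mu$ pieces of successive lengths $d_te^{-i\theta_t}$, $0\le i\le k$. Note that $d_t\le H_t(\theta_t+1/\mu)$.

For $t\ge2$, write $X\approx Y$ if $X/Y=\exp(O(1/t))$, uniformly in $T$ and $k$. Then $H_{t-1}\approx H_t$. Any two values of $\xi''$ on $[\tau_{t-1},\tau_{t+1}]$ are related by $\approx$, and so are any two values of $\xi'''$. On this interval,
$$\theta_t=O(1/t),\qquad wH_t=O(t^2/T^3).$$
These facts are immediate in Problem E. In Problem S they follow because $q\xi'''/\xi''$ and $q\xi''''/\xi'''$ are bounded on $(0,1]$. Thus $\theta_{t-1}\approx\theta_t$. By concavity, the ratio $(1-e^{-\mu\theta'})/(1-e^{-\mu\theta})$ lies between 1 and $\theta'/\theta$, so also $d_{t-1}\approx d_t$.

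We claim that $\beta'\approx w^2$ on $[\tau_t,\tau_{t+1}]$. At a product stage, $\beta'=\xi''(\tau_t)e^{\theta_t}$. At the evaluation stage, Taylor's theorem gives, for some $\tau\in[\tau_{t-1},\tau_t]$,
$$\begin{aligned}B_j-B_{j-1}&=\tfrac12\xi'''(\tau)H_{t-1}^2+\xi''(\tau_{t-1})\,d_{t-1}e^{-k\theta_{t-1}}\\&\approx w^2d_{t-1}(1-e^{-\mu\theta_{t-1}})+w^2d_{t-1}e^{-\mu\theta_{t-1}}\approx w^2d_t,\end{aligned}$$
which proves the claim. Hence this interval contributes $O(wH_t/t^2)$ to the first term of (6.1).

On each piece $[q_j,q_{j+1}]$ of the interval,
$$\xi'-\beta\le\big(\xi'(q_{j+1})-\xi'(q_{j-1})\big)+\big(\xi'(q_{j-1})-B_{j-1}\big)=O\big(w^2H_t(\theta_t+1/\mu)\big).$$
Its contribution to the second term is therefore $O(wH_t\theta_t(\theta_t+1/\mu))$. The two contributions together are $O(T^{-3}(1+t/\mu))$, and their sum over $t\ge2$ is $O(T^{-2}+(T\mu)^{-1})$. The last displayed estimate, with $t=T$, gives the same bound for the third term.

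Finally, the part of $I$ to the left of $\tau_2$ contributes at most $2\int^{\tau_2}w+\xi'(\tau_2)/w(\tau_1)$, which is $O(T^{-3})$. □

While $k\le T$, the gap is thus determined, within a constant factor, by the total number of gradients and products. Beyond that point, it is determined within a constant factor by the number of evaluations alone.

### 6.2 Do whole Hessians improve the constant?

For Problem E with $k=\infty$, the gap obeys a simple recurrence. Let
$$J(h)=1-e^{-h}(1+h),\qquad J_0=1,\qquad J_{t+1}=J(h_t),$$
so that $B_t-B_{t-1}=e^{q_t}(h_t+J_t)$. Define
$$M_t=\tfrac12\big(\sqrt{h_t+J_t}-\sqrt{h_t}\big)^2,\qquad\psi(h)=2(e^{h/2}-1)-h-\tfrac12e^{h/2}J(h).$$
As $h\to0$, we have $J(h)\sim h^2/2$ and $\psi(h)\sim h^3/12$. Also $8\psi''(h)=3e^{h/2}+(h-3)e^{-h/2}$, so $\psi$ is positive for $h>0$, and $e^{-h/2}\psi(h)\to3/2$ as $h\to\infty$.

Let $-2+\delta_t$ be the limit of $f(x_t)$ in Algorithm 3.1. Then $\delta_0=2$ and, by Theorem 3.1,
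$$2-\delta_{t+1}=e^{-h_t/2}\Big(2-\delta_t+\sqrt{h_t(h_t+J_t)}\Big).$$
The square root equals $h_t+\frac12J_t-M_t$. Setting $\ell_t=\delta_t-\frac12J_t$, we find
$$\ell_0=\tfrac32,\qquad\ell_{t+1}=e^{-h_t/2}\big(\ell_t+\psi(h_t)+M_t\big). \tag{6.2}$$
After translating the mesh so that $q_T=0$, this gives
$$\delta_T=\tfrac32e^{q_0/2}+\sum_{t=0}^{T-1}e^{q_t/2}\big(\psi(h_t)+M_t\big)+\tfrac12J(h_{T-1}). \tag{6.3}$$

**Theorem 6.2** In Problem E, let $T\to\infty$ with either $k=\infty$ or $k/(T\log T)\to\infty$. Then $T^2G(T,k)\to99/4$.

**Proof.** For the lower bound it suffices to take $k=\infty$ and meshes with $\delta_T\to0$. Fix $\Lambda>0$. By (6.3), $q_0\to-\infty$, and the intervals that meet $[-\Lambda,0]$ have lengths tending uniformly to zero.

Consider two consecutive such intervals, of lengths $p=h_{t-1}$ and $h=h_t$. Using $3p^4/y+y^3\ge4p^3$ with $y=h+J_t$, we obtain
$$M_t\ge\frac{J_t^2}{8(h+J_t)}=\frac{(1+o(1))\,p^4}{32(h+J_t)}\ge\frac{4p^3-h^3}{96}-o(p^3+h^3).$$
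Each of these intervals thus receives in (6.3) a coefficient of at least $\frac8{96}+\frac4{96}-\frac1{96}-o(1)$ on $e^{q_t/2}h_t^3$. For the last interval, the term $\frac12J(h_{T-1})$ supplies the missing $\frac4{96}$. By Hölder's inequality,
$$T^2\delta_T\ge\Big(\frac{11}{96}-o(1)\Big)\Big(\sum e^{q_t/6}h_t\Big)^3\to\frac{11}{96}\,6^3\,(1-e^{-\Lambda/6})^3,$$
where the sum is over these intervals. Letting $\Lambda\to\infty$ gives $99/4$.

For the upper bound with $k=\infty$, take $q_t=6\log((t+1)/T)-T^{-4/3}$ for $t<T$, and $q_T=0$. For $t\le T-2$, the quantity $(t+1)^3(\psi(h_t)+M_t)$ does not depend on $T$. It tends to $6^3(\frac1{12}+\frac1{32})=99/4$ as $t\to\infty$. The remaining terms of (6.3) are $O(T^{-8/3})$. Hence $T^2\delta_T\to99/4$.

For finite $k$, divide the $t$-th interval of this mesh into pieces $c_0^2,\dots,c_k^2$, where $c_i=c_0\omega_t^i$ and $\omega_t^2=h_t/(h_t+J_t)$. Then
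$$c_0^2\ge h_t(1-\omega_t^2),\qquad\sum_{i=1}^kc_{i-1}c_i=\omega_t(h_t-c_k^2)\ge\omega_th_t(1-\omega_t^{2k}).$$
In (3.3) we have $B_a-B_{a-1}\ge e^{q_t}J_t$. That sum is therefore at least $(1-\omega_t^{2k})\,e^{q_t/2}\sqrt{h_t(h_t+J_t)}$. Since $J_t/h_t\ge c/T$ for every $t$, the total loss is at most $2(1+c/T)^{-k}=o(T^{-2})$. □

### 6.3 Does the usual acceptance test preserve the gain?

A standard trust-region method accepts a step only if the ratio $\rho_t$ of actual to predicted decrease is at least some fixed $\eta>0$. Algorithm 3.1 makes no such test. We show that it could not attain its rate if it did.

**Theorem 6.3** Let $0<\eta<1$. Apply Algorithm 3.1 to Problem E, and compute $\rho_t$ from the quadratic Taylor model of $f$. If the mesh is such that $\lim_{n\to\infty}\rho_t\ge\eta$ for every $t<T$, then $\delta_T\ge c_\eta/T$, where $c_\eta>0$ depends only on $\eta$.

**Proof.** Allowing for the shift in the Hessian of $f$ noted in Section 3, the predicted decrease tends to
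$$\sqrt{h_t(h_t+J_t)}-\tfrac12(2-\delta_t)h_t=\pi_t+\tfrac12\delta_th_t,\qquad\text{where }\pi_t=\tfrac12J_t-M_t\ge0.$$
The hypothesis therefore gives
$$\delta_t-\delta_{t+1}\ge\eta\,\pi_t. \tag{6.4}$$

Write $\delta=\delta_T$. We may assume that $\delta$ is smaller than any given constant depending on $\eta$. By (6.3), there is then an index $i$ with $-2\le q_i\le-1$. For $i\le t<T$, (6.2) and (6.3) give
$$\ell_t+M_t\le e\delta,\qquad\sum_{t=i}^{T-1}M_t\le e\delta,\qquad h_t=O(\delta^{1/3}).$$
Since $\pi_t=\delta_t-\ell_t-M_t\ge\delta_t-e\delta$, (6.4) implies
$$\delta_{t+1}-e\delta\le(1-\eta)(\delta_t-e\delta).$$

Let $r=\lceil\eta^{-1}\log(1/\delta)\rceil$. For small $\delta$, any $r$ of these intervals have total length less than $\frac12$. Hence $i+r<T$, $\delta_{i+r}\le5\delta$ and $\sum_{t\ge i+r}h_t\ge\frac12$.

We now use $h_t^2\le4J_{t+1}$, the identity $\frac12J_t=\pi_t+M_t$, the bound $\frac12J_T\le\delta$ and (6.4), to obtain
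$$\sum_{t=i+r}^{T-1}h_t^2\le8\Big(\frac{5\delta}\eta+e\delta+\delta\Big).$$
By the Cauchy-Schwarz inequality, the left-hand side is at least $1/(4T)$. □

By Theorem 6.1, Algorithm 3.2 already attains a gap of order $1/T$ with $k=0$, that is, with no Hessian information.

## 7 Perspectives and conclusions

On the landscapes considered here, a trust-region subproblem is an optimal way to use a Hessian, and the Lanczos method is an optimal way to use a limited number of products. Accurate steps can reduce the number of evaluations from order $1/\delta$ to order $1/\sqrt\delta$. About as many inner iterations per subproblem as there are outer iterations suffice for this, and factorizations or eigenvalue solvers cannot improve the order.

The lower bounds apply to the standard trust-region algorithm with any subproblem solver, since $T$ of its iterations in the Euclidean norm use at most $T+1$ evaluations and remain in a bounded set. We have not determined its actual rate. Its steps are not orthogonal, so Theorem 6.3 does not cover it. That theorem does suggest that tests of accurate subproblem solvers should vary the acceptance rule as well as the solver.

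Our results also depend on isotropy, on keeping $T$ and $k$ fixed as $n$ grows, and on radii computed in advance from the covariance. It would be useful to know whether a method that chooses its radii adaptively can attain the rates of Theorem 6.1, and whether similar laws hold for sparse random functions.
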